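\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Forall}{\quad\text{for all }}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the SPLS Error Estimate]
{A Short Proof of the Error Estimate for Preconditioned Saddle Point Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the two-sided error estimate of Bacuta and Jacavage for the preconditioned saddle point least squares discretization of a mixed problem. The setting is theirs: a bounded bilinear form on real Hilbert spaces, conforming finite dimensional spaces with a discrete inf-sup condition, and a symmetric positive definite preconditioner on the test space. One application of the Cauchy--Schwarz inequality to a semidefinite form replaces the usual argument based on an oblique projection and Kato's identity. With a second choice of form, the same step lowers the factor $\sqrt\kappa$ in the upper bound to $(\sqrt\kappa+1/\sqrt\kappa)/2$, where $\kappa$ is the condition number of the preconditioned test space operator. The resulting constant is the best possible in terms of the same parameters. We also recover the estimates for the associated Uzawa conjugate gradient iteration.
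\end{abstract}

\maketitle

\section{Introduction}

Let $b(\cdot,\cdot)$ be a bounded bilinear form on a product $V\times Q$ of real Hilbert spaces, let $f\in V^*$, and suppose that $p\in Q$ solves the mixed problem
\begin{equation}\label{cont}
b(v,p)=\langle f,v\rangle \Forall v\in V.
\end{equation}
The saddle point least squares (SPLS) method \cite{BQ15} approximates $p$ by means of finite dimensional spaces $V_h\subset V$ and $\M_h\subset Q$, with the residual as a second unknown. In the preconditioned version of Bacuta and Jacavage \cite{BJ}, the inner product $a(\cdot,\cdot)$ of $V$ gives way on $V_h$ to a form $\tilde a(\cdot,\cdot)$ built from a symmetric positive definite preconditioner. The approximation $(u_h,p_h)\in V_h\times\M_h$ is determined by
\begin{equation}\label{disc}
\begin{aligned}
\tilde a(u_h,v)+b(v,p_h)&=\langle f,v\rangle &&\text{for all } v\in V_h,\\
b(u_h,q)&=0 &&\text{for all } q\in\M_h.
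\end{aligned}
\end{equation}
Let $M$ be the continuity constant of $b$, let $m_h>0$ be the discrete inf-sup constant, and let $m_1^2\le m_2^2$ be the extreme eigenvalues of the preconditioned operator on $V_h$. The main approximation result of that paper, \cite[Theorem 3.3]{BJ}, is
\begin{equation}\label{main}
\frac{1}{M m_2^2}\,|u_h|\le\|p-p_h\|\le\frac{M}{m_h}\,\frac{m_2}{m_1}\inf_{q_h\in\M_h}\|p-q_h\|.
\end{equation}

The difficulty lies in the constant on the right, since the triangle inequality only gives that constant plus one. The proof in \cite{BJ} follows Xu and Zikatanov \cite{XZ}. It shows that $T_h:p\mapsto p_h$ is a projection, estimates $\|T_h\|$, and then applies Kato's identity $\|I-T_h\|=\|T_h\|$ for nontrivial projections \cite{Kato}. Later treatments of preconditioned minimal residual methods take the same route, see \cite[Theorem 3.1]{SW} and \cite[Theorem 3.6]{MSS}. The identity has many proofs, surveyed in \cite{Szyld}. A short one separates the degenerate cases and then exchanges the lengths of the two components of a vector, see \cite[Section 4]{Stern}.

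Our aim is to prove \eqref{main} directly. We subtract a multiple of the Schur complement form from the inner product of $Q$. The difference is positive semidefinite, and its Cauchy--Schwarz inequality gives the upper bound in one line. No projection is introduced, no stability bound for $p_h$ is needed, and there are no cases to separate. As a supplement, we show that $m_2/m_1$ can be replaced in \eqref{main} by the mean of $m_2/m_1$ and $m_1/m_2$, and by nothing smaller in general.

Section \ref{sec:setting} lists the assumptions. Section \ref{sec:estimates} proves \eqref{main}, then its refinement, and then the bounds of \cite{BJ} for the iterative solver. Section \ref{sec:example} gives the extremal example.

\section{Abstract Setting for the Preconditioned Method}\label{sec:setting}

\subsection{Notation and assumptions}\label{sec:assumptions}
We write $a(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $V$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $Q$. We assume that
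\begin{equation}\label{bounded}
|b(v,x)|\le M\,|v|\,\|x\| \Forall v\in V,\ x\in Q,
\end{equation}
and that \eqref{cont} has a solution $p$. In \cite{BJ}, existence is secured by a continuous inf-sup condition and a compatibility condition on $f$. We have no other use for these two conditions. The finite dimensional spaces $V_h\subset V$ and $\{0\}\ne\M_h\subset Q$ are required to satisfy
\begin{equation}\label{infsup}
m_h:=\inf_{0\ne q\in\M_h}\ \sup_{0\ne v\in V_h}\frac{b(v,q)}{|v|\,\|q\|}>0.
\end{equation}

Define $A_h:V_h\to V_h^*$ by $\langle A_hu,v\rangle=a(u,v)$. The preconditioner is a linear map $P_h:V_h^*\to V_h$ with $\langle g,P_hg'\rangle=\langle g',P_hg\rangle$ for all $g,g'\in V_h^*$. Put $K:=P_hA_h$. Since $a(Ku,v)=\langle A_hv,P_hA_hu\rangle$, the operator $K$ is symmetric with respect to $a(\cdot,\cdot)$. We assume that its extreme eigenvalues are $m_1^2$ and $m_2^2$, with $0<m_1\le m_2$. Thus
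\begin{equation}\label{K}
m_1^2|v|^2\le a(Kv,v)\le m_2^2|v|^2,\qquad |Kv|\le m_2^2|v| \Forall v\in V_h.
\end{equation}
The form in \eqref{disc} is $\tilde a(u,v):=a(K^{-1}u,v)$.

\subsection{The trial-to-test operator}
For $x\in Q$, define $Gx\in V_h$ by
\[
a(Gx,v)=b(v,x)\Forall v\in V_h.
\]
Then $|Gx|$ is the supremum of $b(v,x)/|v|$ over $0\ne v\in V_h$. Hence \eqref{bounded} and \eqref{infsup} give
\begin{equation}\label{G}
|Gx|\le M\|x\| \quad (x\in Q),\qquad |Gq|\ge m_h\|q\|\quad (q\in\M_h).
\end{equation}
In particular, $m_h\le M$.

\section{Error Estimates}\label{sec:estimates}

\subsection{The discretization error}
The next result is \cite[Theorem 3.3]{BJ}. Its proof uses only \eqref{K} and \eqref{G}.

\begin{theorem}\label{th:main}
Under the assumptions of Section \ref{sec:assumptions}, problem \eqref{disc} has a unique solution $(u_h,p_h)$, and
\[
\frac{1}{M m_2^2}\,|u_h|\le\|p-p_h\|\le\frac{M}{m_h}\,\frac{m_2}{m_1}\inf_{q_h\in\M_h}\|p-q_h\|.
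\]
\end{theorem}

\begin{proof}
Let $(u_h,p_h)$ be any solution and put $e:=p-p_h$. The two equations in \eqref{disc} read $a(K^{-1}u_h,v)=b(v,e)=a(Ge,v)$ and $a(u_h,Gq)=0$. Therefore
\begin{equation}\label{erroreq}
u_h=KGe,\qquad a(KGe,Gq)=0\Forall q\in\M_h.
\end{equation}
The first relation gives $|u_h|\le m_2^2M\|e\|$, which is the lower bound.

For the upper bound, set $\theta:=m_1m_h/(m_2M)\in(0,1]$ and consider the symmetric form
\[
c(x,y):=(x,y)-\frac{a(KGx,Gy)}{m_2^2M^2},\qquad x,y\in Q.
\]
By \eqref{K}, \eqref{G} and \eqref{erroreq}, for $x\in Q$ and $q\in\M_h$ we have
\begin{equation}\label{three}
0\le c(x,x)\le\|x\|^2,\qquad c(q,q)\le(1-\theta^2)\|q\|^2,\qquad c(e,q)=(e,q).
\end{equation}
The Cauchy--Schwarz inequality for the semidefinite form $c$ now gives
\begin{equation}\label{key}
2(e,q)=2c(e,q)\le 2\sqrt{1-\theta^2}\,\|e\|\,\|q\|\le(1-\theta^2)\|e\|^2+\|q\|^2,
\end{equation}
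that is, $\theta^2\|e\|^2\le\|e-q\|^2$. Take $q=q_h-p_h$, so that $e-q=p-q_h$.

Finally, for $f=0$ and $p=0$ the two bounds force $p_h=0$ and $u_h=0$. The square linear system \eqref{disc} is therefore nonsingular.
\end{proof}

For $P_h=A_h^{-1}$ we have $m_1=m_2=1$, and Theorem \ref{th:main} becomes the estimate of \cite{BQ15} for the method without preconditioning.

\begin{remark}
The ingredients have precedents, though we use none of the following results. Quasi-optimality for a semidefinite form that is bounded on the whole space and coercive on the trial space, as $a(KG\,\cdot,G\,\cdot)$ is, is the subject of \cite[Lemma 4.5]{KMM}. The first inequality in \eqref{key} bounds the angle between the error and $\M_h$. It is classical that such angles govern oblique projections \cite{Buckholtz}, and the passage from a strengthened Cauchy--Schwarz inequality to a norm bound is standard in multilevel theory \cite{EV}. Comparing one form with a multiple of another is also a familiar device in proofs of Wielandt's inequality. What shortens the proof here is that the form $c$ yields the angle straight from the error equation \eqref{erroreq}.
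\end{remark}

\subsection{The best constant}
The step \eqref{key} needs nothing beyond \eqref{three}, so other forms $c$ may be tried. Let
\[
\mu:=\frac{2m_1m_2}{m_1^2+m_2^2},\qquad\text{so that}\qquad \frac{m_1}{m_2}\le\mu\le1.
\]

\begin{prop}\label{prop:kant}
Under the assumptions of Section \ref{sec:assumptions}, if $q\in\M_h$ and $v=KGq$, then
\begin{equation}\label{kant}
b(v,q)\ge\mu\, m_h\,|v|\,\|q\|.
\end{equation}
\end{prop}

\begin{proof}
Put $w=Gq$, so that $v=Kw$. The symmetric operator $(m_2^2I-K)(K-m_1^2I)$ has nonnegative eigenvalues. Evaluating its quadratic form at $w$ gives
\[
(m_1^2+m_2^2)\,a(v,w)\ge|v|^2+m_1^2m_2^2|w|^2\ge2m_1m_2\,|v|\,|w|.
\]
It remains to note that $a(v,w)=b(v,q)$ and $|w|\ge m_h\|q\|$.
\end{proof}

The inequality $a(Kw,w)\ge\mu|Kw|\,|w|$ is a form of the Kantorovich inequality \cite{GR}, and the argument above is that of Diaz and Metcalf \cite{DM}. The same inequality classically measures the cost of using the wrong weights in least squares, see \cite{BW}. The function $KGq$ is a preconditioned version of the optimal test function of \cite{DG}.

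\begin{theorem}\label{th:best}
Under the assumptions of Section \ref{sec:assumptions}, the solution of \eqref{disc} satisfies
\begin{equation}\label{best}
\|p-p_h\|\le\frac{M}{m_h}\cdot\frac12\left(\frac{m_2}{m_1}+\frac{m_1}{m_2}\right)\inf_{q_h\in\M_h}\|p-q_h\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $e=p-p_h$ and $\theta:=\mu m_h/M\in(0,1]$. We must show that $\theta\|e\|\le\|e-q\|$ for $q\in\M_h$, and this is clear for $q=0$. Fix $q\ne0$ and put $v=KGq\ne0$. By \eqref{erroreq} and the symmetry of $K$, we have $b(v,e)=a(KGq,Ge)=0$. Together with \eqref{bounded} and \eqref{kant}, this shows that
\[
c(x,y):=(x,y)-\frac{b(v,x)\,b(v,y)}{M^2|v|^2}
\]
satisfies \eqref{three} for all $x\in Q$ and for this $q$. Hence \eqref{key} applies.
\end{proof}

The constant in \eqref{best} is strictly smaller than the one in \eqref{main} whenever $m_1<m_2$. The ratio of the two tends to $1/2$ as $m_2/m_1\to\infty$.

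\subsection{The iterative solver}
For completeness, we also derive \cite[Theorem 3.6 and Proposition 3.7]{BJ}. Let $f_h$ be the restriction of $f$ to $V_h$, and define $B_h:V_h\to\M_h$ and $B_h^*:\M_h\to V_h^*$ by
\[
(B_hv,q)=b(v,q)=\langle B_h^*q,v\rangle\Forall v\in V_h,\ q\in\M_h.
\]
Then $f_h=A_hGp$, and $P_hB_h^*=KG$ on $\M_h$. The Schur complements $S_h:=B_hA_h^{-1}B_h^*$ and $\tilde S_h:=B_hP_hB_h^*$ satisfy
\[
(S_hx,y)=a(Gx,Gy),\qquad(\tilde S_hx,y)=a(KGx,Gy)\Forall x,y\in\M_h.
\]
Let $M_h\le M$ be the maximum of $|Gq|/\|q\|$ over $0\ne q\in\M_h$. Both operators are symmetric, and the extreme eigenvalues of $S_h$ are $m_h^2$ and $M_h^2$. By \eqref{K},
\begin{equation}\label{spec}
\sigma(\tilde S_h)\subset[m_1^2m_h^2,\ m_2^2M_h^2],\qquad\text{and so}\qquad
\kappa(\tilde S_h)\le\kappa(S_h)\,\kappa(P_hA_h),
\end{equation}
where $\kappa$ denotes the ratio of the extreme eigenvalues.

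\begin{algorithm}[{\cite[Algorithm 3.4]{BJ}}]\label{alg}
Given $p_0\in\M_h$, set $u_1=P_h(f_h-B_h^*p_0)$ and $d_1=q_1=B_hu_1$. For $j=1,2,\dots$, as long as $q_j\ne0$, set
\begin{align*}
h_j&=-P_hB_h^*d_j, & \alpha_j&=-\frac{(q_j,q_j)}{b(h_j,q_j)},\\
p_j&=p_{j-1}+\alpha_jd_j, & u_{j+1}&=u_j+\alpha_jh_j,\\
q_{j+1}&=B_hu_{j+1}, & d_{j+1}&=q_{j+1}+\frac{(q_{j+1},q_{j+1})}{(q_j,q_j)}\,d_j.
\end{align*}
\end{algorithm}

As in \cite{BJ}, we use the textbook properties of the conjugate gradient method in exact arithmetic \cite{Braess,HS}. For a symmetric positive definite operator $S$ on an $n$-dimensional inner product space, the search directions are mutually $S$-orthogonal, and the solution is reached in at most $n$ steps. After $j$ steps, the error in the norm $\|x\|_S=(Sx,x)^{1/2}$ is at most $2\big((\sqrt{\kappa(S)}-1)/(\sqrt{\kappa(S)}+1)\big)^j$ times the initial error.

\begin{theorem}\label{th:iter}
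Under the assumptions of Section \ref{sec:assumptions}, and in exact arithmetic, Algorithm \ref{alg} reaches $(u_h,p_h)$ in at most $\dim\M_h$ steps. Its iterates satisfy, for $j\ge1$,
\begin{gather}
\frac{\|q_j\|}{M^2m_2^2}\le\|p_{j-1}-p_h\|\le\frac{\|q_j\|}{m_h^2m_1^2},\label{it1}\\
\frac{\|q_j\|}{M}\le|u_j-u_h|\le\frac{\|q_j\|}{\mu\,m_h},\label{it2}\\
\|p_j-p_h\|_{\tilde S_h}\le2\left(\frac{M_hm_2-m_hm_1}{M_hm_2+m_hm_1}\right)^{j}\|p_0-p_h\|_{\tilde S_h}.\label{it3}
\end{gather}
\end{theorem}

\begin{proof}
By induction, $u_j=KG(p-p_{j-1})$. Put $\delta=p_h-p_{j-1}$ and $v=u_j-u_h$. From \eqref{erroreq} and $B_hu_h=0$ we obtain
\[
v=KG\delta,\qquad q_j=B_hv=\tilde S_h\delta.
\]
Thus \eqref{it1} follows from \eqref{spec}. If $\delta=0$, all terms in \eqref{it2} vanish. Otherwise, \eqref{it2} follows from
\[
\|q_j\|^2=b(v,q_j)\le M|v|\,\|q_j\|,\qquad
\mu m_h|v|\,\|\delta\|\le b(v,\delta)=(q_j,\delta)\le\|q_j\|\,\|\delta\|,
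\]
where we have used \eqref{kant}.

The vector $q_j$ is the residual of $p_{j-1}$ in the equation $\tilde S_hx=\tilde S_hp_h$, and $-b(h_j,q_j)=(\tilde S_hd_j,q_j)$. Suppose that the first $j-1$ steps agree with the conjugate gradient method for this equation. Then $d_j-q_j$ is either zero or a multiple of $d_{j-1}$, so it is $\tilde S_h$-orthogonal to $d_j$. Hence $\alpha_j=(q_j,q_j)/(\tilde S_hd_j,d_j)$, and step $j$ agrees as well. Termination and \eqref{it3} now follow from the properties quoted above and \eqref{spec}.
\end{proof}

\begin{remark}
In \cite[Theorem 3.6]{BJ}, the lower and upper constants in \eqref{it2} are $m_hm_1^2/(M^2m_2^2)$ and $Mm_2^2/(m_h^2m_1^2)$. Since $m_h\le M$ and $m_1/m_2\le\mu\le 1$, both of those bounds follow from \eqref{it2}.
\end{remark}

\section{An Example That Attains the Best Constant}\label{sec:example}

\begin{prop}
Let numbers $0<m_h\le M$ and $0<m_1\le m_2$ be given. There is a problem with these constants, satisfying the assumptions of Section \ref{sec:assumptions}, for which $p\notin\M_h$ and equality holds in \eqref{best}.
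\end{prop}

\begin{proof}
Take $V=Q=\ell^2$ with the standard basis $\varepsilon_1,\varepsilon_2,\dots$, and let $b(v,x)=M(v,x)$. Let $V_h=\operatorname{span}\{\varepsilon_1,\varepsilon_2\}$ and $P_h=KA_h^{-1}$, where $K\varepsilon_i=m_i^2\varepsilon_i$ for $i=1,2$. With $t=m_h/M$, define the unit vectors
\[
w=\frac{m_2\varepsilon_1+m_1\varepsilon_2}{\sqrt{m_1^2+m_2^2}},\qquad
y=\frac{m_1\varepsilon_1+m_2\varepsilon_2}{\sqrt{m_1^2+m_2^2}},\qquad
z=tw+\sqrt{1-t^2}\,\varepsilon_3,
\]
and put $\M_h=\R z$. Here $G$ is $M$ times the orthogonal projection onto $V_h$. So $Gz=m_hw$, and the discrete inf-sup constant is $m_h$. Also, $Kw=m_1m_2\,y$ and $(y,z)=t\mu=:\theta$. The constant in \eqref{best} is $1/\theta$.

Suppose that $\theta<1$. Choose $p=y$ and $f=b(\cdot,p)$. The second relation in \eqref{erroreq} becomes $(p-p_h,y)=0$, so that $p_h=z/\theta$. Consequently,
\[
\|p-p_h\|^2=\frac{1-\theta^2}{\theta^2},\qquad
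\inf_{q_h\in\M_h}\|p-q_h\|^2=1-\theta^2>0,
\]
which is equality in \eqref{best}. If $\theta=1$, the constant in \eqref{best} is $1$, and equality holds for any choice of $p\notin\M_h$.
\end{proof}

In this example the continuous inf-sup constant is $M$ and the compatibility condition is void. The additional hypotheses of \cite{BJ} therefore do not permit a smaller constant.

\section{Conclusion}

For conforming spaces with a discrete inf-sup condition and a symmetric positive definite preconditioner, the estimate \eqref{main} follows from the error equation \eqref{erroreq} and a single Cauchy--Schwarz inequality. The same step, applied to a rank-one modification of the inner product, gives the best constant that depends only on $M$, $m_h$, $m_1$ and $m_2$. This optimality is a worst-case statement over the abstract setting, and a particular pair of finite element spaces may admit a smaller constant.

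\end{document}
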